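# How Much Must an Agent Remember to Learn by Analogy? A Tight Memory–Sample Tradeoff for Low-Rank Dynamic Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sun and Huang proposed that an agent can learn by analogy when the dynamic matrices of its environment are low-rank and incoherent. We ask how much memory this takes. Consider $S$ states, $A\le S^{2/3}$ actions, and episodes that may start anywhere. For fixed rank, incoherence, horizon and accuracy, we prove that the optimal sample complexity with $bS$ bits of memory is
$$\tilde\Theta\Big(\frac{SA}{\min\{b,\sqrt A\}}\Big)$$
for every $b$ above a polylogarithmic threshold. Thus the factor saved by analogy equals the number of bits remembered per state, until it saturates at $\sqrt A$. This also determines the sample complexity with unlimited memory, $\tilde\Theta(S\sqrt A)$. The optimal algorithm uses exhaustive search. A polynomial-time variant saves a factor of $\min\{\sqrt b,A^{1/3}\}$.

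**Keywords:** Reinforcement learning; Dynamic matrices; Sample complexity; Space complexity

## 1 Introduction

A reinforcement learning (RL) agent spends samples, computation and memory. Structure in the environment can save samples, because experience with one state-action pair then says something about others. The Greedy Inference Model (GIM) of Sun and Huang [1] expresses such structure through *dynamic matrices*: for each destination state, the state-by-action table of probabilities of entering it has low rank. GIM completes these tables and uses $\Theta(S^2A)$ space.

An agent can only draw an analogy with something it remembers. This raises three questions.

- *Small memory.* Does analogy help an agent whose memory is barely larger than its policy?
- *Rate of exchange.* How many samples does additional memory save?
- *Saturation.* When does more memory stop helping?

As an example, take four rooms, each of which can be lit ($+$) or dark ($-$). Light gives reward. Let $y_1,\dots,y_4$ be the patterns $++++$, $+-+-$, $++--$ and $+--+$. Action $a$ in room $u$ leads to a uniformly random room $u'$, with light $y_u(u')y_a(u')$. Every dynamic matrix has rank at most two, but the table that determines the best action has full rank.

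| Room | Probability of entering $(2,+)$, by action | Probability of light, by action |
|---|---|---|
| 1 | ¼, 0, ¼, 0 | 1, ½, ½, ½ |
| 2 | 0, ¼, 0, ¼ | ½, 1, ½, ½ |
| 3 | ¼, 0, ¼, 0 | ½, ½, 1, ½ |
| 4 | 0, ¼, 0, ¼ | ½, ½, ½, 1 |

In a large version with unknown patterns, the agent can relate two transitions when they end in the same room. It must remember the first until the second occurs. Our method, the Collision Inference Model (CIM), is built on such coincidences.

Our contributions are the following.

- We give an algorithm that **saves a factor $b$ in samples with $\tilde O(b)$ bits per state**, up to $b=\sqrt A$. It needs no bound on condition numbers.
- We prove a **matching lower bound for all adaptive agents**, already for rank two and condition number below two.
- We obtain **polynomial savings in polynomial time**, down to $\tilde O(SA^{2/3}+A^2)$ episodes.

## 2 Related Work

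### 2.1 RL Algorithms

**Model-based and model-free algorithms.** Without structure, $\tilde O(SA)$ episodes suffice at fixed horizon and accuracy [2], even for Q-learning [3]. For $A\le S$, the bound stated for GIM grows at least as $S^3$. We know of no earlier bound below the tabular rate that assumes only low-rank, incoherent dynamic matrices. Sun et al. [4] separate model-based from model-free learning by restricting how the agent sees its observations. We restrict only the number of bits it keeps.

**Memory-bounded learning.** Tradeoffs are known for parities [5] and correlation detection [6]. Joint limits on memory and batches are known for bandits [7]. The closest work in technique is that of Diakonikolas, Gouleakis, Kane and Rao [8] on distribution testing. We borrow their restriction to a random subdomain, and their argument that a small memory knows little about a fresh random coordinate. Our agent chooses actions and must learn a decision for each state, which requires further ideas in both bounds.

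### 2.2 Spectral Methods

**Low-rank RL.** With a simulator, $\tilde O(S+A)$ samples suffice under assumptions that make the action-value matrices low-rank [9, 10, 11]. Our example shows that low-rank dynamic matrices do not imply this. Theorem 3 rules out that rate in our setting. Our anchor actions come from [9, 10].

**Inner products from sparse data.** Collision estimators go back to [12], and the splitting of heavy elements to [13]. Cao, Liang and Valiant [14] estimate a Gram matrix when full completion is impossible. Our exhaustive search resembles information-theoretic community detection [15]. Lemma 5 is the standard perceptron or boosting potential argument; see [16].

## 3 Notations and Problem Setup

### 3.1 Notations for RL

An episodic MDP $\langle\mathcal S,\mathcal A,p,r,\mu\rangle$ has $S$ states, $2\le A\le S$ actions and horizon $H\ge2$. After each action the agent sees the next state and a reward in $\{0,1\}$ with mean $r(s,a)$. Rewards in $[0,1]$ can be randomly rounded.

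Policies are Markov, and may be randomized and depend on the step. The value of a policy is $V^\pi=\mathbb E[\frac1H\sum_{h=1}^H r(s_h,a_h)]$. The goal is to output a policy with $V^\pi\ge V^*-\epsilon$, with probability at least $1-\delta$.

**Definition 1 (Memory).** An agent with $bS$ bits keeps one string of that length. It chooses an action from this string and the current state. It then rewrites the string, using also the reward. Its output is a function of the final string.

In the lower bound these maps are arbitrary, and may depend on time and on a free random seed. In the upper bounds we count all workspace.

### 3.2 Notations for Spectral Methods

As in [1], the dynamic matrices are $\mathbf M^{s'}_{sa}=p(s'|s,a)$ for $s'\in\mathcal S$, and $\mathbf M^r_{sa}=r(s,a)$.

**Assumption 1 (Incoherence).** For each dynamic matrix, orthonormal bases of its column and row spaces have squared row norms at most $L/S$ and $L/A$, respectively.

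For rank $r$ and incoherence $\mu_0$, this holds with $L=\mu_0r$. It implies rank at most $L$. Different matrices need not share any subspace.

**Assumption 2 (Exploring starts).** $\mu(s)\ge1/(LS)$ for all $s$.

This replaces the condition in [1] that the diameter $D$ is below $H$. By Lemma 1, some state is entered with probability at most $L^2/S$ per step. The diameter condition would therefore force $H>S/L^2$, whereas we want to allow short episodes.

Throughout, $\tilde O$ hides polynomials in $L$, $H$, $1/\epsilon$ and $\iota=K\ln(SLH/(\epsilon\delta))$, where $K$ is a large absolute constant. "With high probability" (w.h.p.) means with failure probability $e^{-\Omega(\iota)}$. We use polynomially many such events, so they all hold with probability at least $1-\delta$.

## 4 Motivations

**Must the agent complete the matrices?** They can have order $S^2$ free parameters, far more than our sample budget. However, every Bellman backup is linear in a vector recording where a state leads under a few anchor actions. Inner products of these vectors are enough for prediction.

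**Must it compare individual states?** When $A$ is small, two given states may never be seen to share a successor. But each action's predictions may be wrong on a small multiple of $S/A$ states. So it suffices to compare *sets* of that size. We will do this for all such sets simultaneously, provided that the samples per state times the memory per state is about $A$.

## 5 Collision Inference Model

Fix an integer $b\ge1$ and set
$$C=8L^3,\quad \alpha=\frac{\epsilon}{12H},\quad \xi=\frac{\alpha^2}{3C^2},\quad \eta=\frac{\alpha}{C^2},\quad T=\frac{C^4}{\alpha^2}.$$
Inner products $\langle\cdot,\cdot\rangle$ and their norms are *averages* over coordinates. A set as a subscript also denotes an average, so $f_B=|B|^{-1}\sum_{x\in B}f_x$.

### 5.1 Describe States by Their Successors

**Cells.** In each episode a fair coin selects a *probe state*. It is either the initial state or the state reached by one uniformly random action. Let $\nu$ be its law, and let $\hat\nu$ be its empirical law over $\lceil LS\iota\rceil$ episodes.

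Split state $s$ into $\lceil S\hat\nu(s)\rceil$ cells, and choose one uniformly at each visit. Let $n$ be the number of cells. A policy on cells induces a randomized policy on states with the same value. Put
$$k=\Big\lfloor\frac{\xi n}{C^3A}\Big\rfloor .$$

**Sweeps.** A sweep runs episodes until every cell has been the probe. At the first appearance of each cell, the agent tries an action of its choice. A sweep thus provides one independent transition from every cell.

**Words.** Draw $\ell=\lceil L\iota\rceil$ independent uniform anchor actions $j_1,\dots,j_\ell$. A *trial* at cell $x$ picks a uniform $i\in[\ell]$, plays $j_i$ and tosses a coin.

- On heads it emits the word $(i,0,x')$, where $x'$ is the next cell.
- On tails it emits $(i,1,x')$ with $x'$ uniform if the reward is one, and nothing otherwise.

The vocabulary $\mathcal Z$ has $2\ell n$ words. Let $f_x(z)$ be $|\mathcal Z|$ times the probability that a trial at $x$ emits $z$.

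### 5.2 Compare Sets of States

A *sketch* has a parameter $m\ge b$. Mark each word of $\mathcal Z$ independently with probability $b/m$. At every cell run two independent batches of $\mathrm{Poisson}(m)$ trials, and store only the marked words.

For nonempty sets of cells $B,B'$, count the distinct marked words that occur both in a first batch from $B$ and in a second batch from $B'$. Let $\hat K(B,B')$ be this count divided by
$$\Lambda=bm|B||B'|/|\mathcal Z|.$$
We will use the values $m(t)=\max\{b,\lceil 10C^2\iota|\mathcal Z|/(\xi^2bt)\rceil\}$.

### 5.3 CIM Algorithm

The agent makes one backward pass of dynamic programming, starting from $\hat V_{H+1}=0$. At step $h$ its targets are
$$g_a(x)=\frac{r(x,a)}H+\sum_{x'}p(x'|x,a)\hat V_{h+1}(x'). \tag{1}$$
To *test $a$ at rate $\rho$*, it selects each cell independently with probability $\rho$. At each selected cell it estimates $g_a(x)$ by a mean $\tilde g_a(x)$ over $\lceil\iota/\alpha^2\rceil$ fresh transitions.

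Let $d=\lceil C^4\iota/\xi^2\rceil$. Let $\Psi$ be the points of $[0,C]^d$ whose coordinates are multiples of $\xi/(4C)$. Let $\Theta$ be the points of $[-C^3/\alpha,C^3/\alpha]^d$ whose coordinates are multiples of $\alpha/C$.

> **Algorithm 1: CIM**
>
> 1. Take one sketch with $m=m(k)$.
> 2. Search for features $\psi_x\in\Psi$ such that $|\langle\psi_B,\psi_{B'}\rangle-\hat K(B,B')|\le2\xi$ for all $B,B'$ of size $k$.
> 3. For $h=H,\dots,1$:
>    - (a) Test each action at rate $\rho=10(\ln|\Theta|+\iota)/k$. Choose $\vartheta_a\in\Theta$ to minimize the number of selected cells with $|\langle\psi_x,\vartheta_a\rangle-\tilde g_a(x)|>4\alpha$. Set $\hat g_a(x)=\langle\psi_x,\vartheta_a\rangle$.
>    - (b) Clip $\hat g_a$ to $[0,(H-h+1)/H]$. Store $\hat V_h(x)=\max_a\hat g_a(x)$ and a maximizer $\hat\pi_h(x)$.

The second algorithm omits lines 1–2 and replaces line 3(a).

> **Algorithm 2: Fast CIM, step $h$**
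>
> Put $k'=\lceil k/\sqrt b\rceil$. Give each action an empty list of pairs $(\sigma,B)$. Repeat the following $\lfloor T\rfloor+1$ times.
>
> 1. Replace the sketch by a fresh one with $m=m(k')$. Define $\hat g_a(x)=\eta\sum\sigma\hat K(\{x\},B)$, summing over the list of $a$.
> 2. Test each unfrozen action at rate $\rho=(k'+\iota)/k$. Look for a sign $\sigma$ and a set $B$ of $k'$ selected cells on which $\sigma(\tilde g_a-\hat g_a)>3\alpha$. Append $(\sigma,B)$ if they exist, and otherwise freeze $a$.
>
> Return the last predictions.

Predictions are computed on demand and are never tabulated.

If $k=0$, $m>A$ or $\rho>1$, both algorithms instead test every action at rate one and keep a running maximum and maximizer for each cell. This takes $\tilde O(SA)$ episodes and $\tilde O(S)$ bits, which in these cases is within the bounds below.

## 6 Theoretical Analysis on Complexities

### 6.1 Computational Complexity

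**Theorem 1 (Analogy in polynomial time).** Under Assumptions 1–2, let $1\le b\le A^{2/3}$. With probability at least $1-\delta$, Fast CIM returns an $\epsilon$-optimal policy in polynomial time, using $\tilde O(bS)$ bits and $\tilde O(SA/\sqrt b+A^2)$ episodes.

*Proof Sketch.* Each list represents a perceptron iterate. Each update averages enough mistakes for its inner product with any one cell to be estimated from collisions. The full proof is in Appendix A.

### 6.2 Sample Complexity

**Theorem 2 (Sample complexity of CIM).** Under Assumptions 1–2, let $1\le b\le\sqrt A$. With probability at least $1-\delta$, CIM returns an $\epsilon$-optimal policy using $\tilde O(bS)$ bits and $\tilde O(SA/b+A^2)$ episodes.

**Remark.** An agent that follows this policy afterwards has the same bound on its number of episodes that are not $\epsilon$-optimal. That is the criterion used in [1].

*Proof Sketch.* One sketch estimates $\langle f_B,f_{B'}\rangle$ for all sets of size $k$. Any features consistent with it make every backup approximately linear outside $4k$ cells. Each action can then be fitted from $\tilde O(A)$ tested cells. The full proof is in Appendix A.

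### 6.3 Space Complexity

**Theorem 3 (Analogy requires memory).** There is an absolute $c_0>0$ with the following property. Let $S$ be even and sufficiently large, $\ln^2S\le A\le S/\ln^2S$, $H\ge2$ and $b\ge1$. Suppose an agent has $bS$ bits and takes at most $N$ actions. Suppose it returns a $\frac1{10}$-optimal policy with probability at least $2/3$ in every MDP with uniform starts that satisfies Assumption 1 with $L=3$. Then
$$N\ge c_0\,\frac{SA}{\min\{b,\sqrt A\}}.$$
This remains true if all dynamic matrices are promised to have rank at most two and condition number below two.

*Proof Sketch.* We enlarge the room example and hide the correct action of each room. We compare it with an environment in which wrong actions produce fresh coins, so that analogy is useless. A decomposition into forests shows that the agent can predict little about a wrong action's outcome, however it chooses that action. The laws of its memory in the two environments diverge by $O(b/A)$ per step, and success requires divergence $\Omega(S)$. The full proof is in Appendix B.

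**Corollary (The tradeoff).** Fix $L\ge3$, $H\ge2$, $\epsilon\le1/10$ and $\delta\le1/3$. For even $S$, $\ln^2S\le A\le S^{2/3}$ and $b$ above a polylogarithmic threshold, the optimal sample complexity with $bS$ bits is $SA/\min\{b,\sqrt A\}$, up to logarithmic factors.

This follows from Theorems 2 and 3, because $A^2\le S\sqrt A$ in this range.

**Comparison with GIM and Q-learning.** For $A\le S^{2/3}$, the dependence on $S$ and $A$ is as follows.

| Method | Samples | Memory | Polynomial time |
|---|---|---|---|
| GIM, as stated in [1] | $S^3$ | $S^2A$ | yes |
| Q-learning [3] | $SA$ | $SA$ | yes |
| Fast CIM, $b=A^{2/3}$ | $SA^{2/3}$ | $SA^{2/3}$ | yes |
| CIM, $b=\sqrt A$ | $S\sqrt A$ | $S\sqrt A$ | no |

By Theorem 3, the sample count in the last row is optimal, and so is the memory used to reach it.

## 7 Conclusion

With low-rank dynamic matrices and $A\le S^{2/3}$, the optimal product of samples and memory is about $S^2A$, until both reach $S\sqrt A$. An agent with memory comparable to its policy gains at most logarithmic factors from analogy.

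We have not optimized the powers of $L$, $H$ and $1/\epsilon$, and we report no experiments. It remains open whether the optimal tradeoff is attainable in polynomial time or without exploring starts, and whether the $A^2$ term can be reduced. The lower bound uses the random arrival of states and does not cover simulators.

## Appendix A: Proof Details of Theorems 1 and 2

We assume $k\ge1$, $m\le A$ and $\rho\le1$. In the remaining cases every pair is tested, and Lemma 6 applies directly.

### A.1 Common Lemmas

**Lemma 1 (Flat transitions).** Let $\bar p(s')$ be the average entry of $\mathbf M^{s'}$. Then $p(s'|s,a)\le L^2\bar p(s')$. Moreover, w.h.p.:

- $S\le n\le2S$;
- every initial or transition probability of a cell is at most $C/n$;
- a sweep takes $\tilde O(S)$ episodes.

*Proof.* Let $v$ be a row or column of a dynamic matrix. It is nonnegative, so Assumption 1 and Cauchy–Schwarz give
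$$(\max v)^2\le L\operatorname{avg}(v^2)\le L\max v\cdot\operatorname{avg}v.$$
Hence $\max v\le L\operatorname{avg}v$. Applying this to rows and then to columns proves the first claim.

By Assumption 2, the state after one random action has law at least $\bar p/L$. Therefore $p(\cdot|s,a)\le2L^3\nu$, $\mu\le2\nu$ and $\nu\ge1/(2LS)$. Chernoff's bound gives $\nu/2\le\hat\nu\le2\nu$ w.h.p.

State $s$ thus has between $S\nu(s)/2$ and $2S\nu(s)+1$ cells, and $S\le n\le 2S$. Cell probabilities are at most $4L^3/S\le C/n$. Each cell is the probe with probability at least $1/(4LS)$, so $O(LS\iota)$ episodes reach all cells w.h.p. ∎

**Lemma 2 (Backups are linear).** We have $0\le f_x\le C$. W.h.p., for every $a$ and every $\hat V_{h+1}$ with values in $[0,1]$, there is $w$ with $\|w\|\le C$ such that $g_a(x)=\langle f_x,w\rangle$ for all $x$.

*Proof.* The first claim holds because $f_x(i,0,x')=n\,p(x'|x,j_i)$ and $f_x(i,1,x')=r(x,j_i)$.

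Fix a nonzero dynamic matrix. Write $\mathbf M_{sa}=u_s^\top v_a$, where $\operatorname{avg}_a v_av_a^\top=I$ and $v_a^\top v_a\le L$. Put $G=\frac1\ell\sum_iv_{j_i}v_{j_i}^\top$.

The matrix Chernoff bound [17] concerns an average of $\ell$ independent positive semidefinite $q\times q$ matrices with mean $I$ and norm at most $L$. It says that the average is $\succeq I/2$, except with probability $qe^{-\ell/(8L)}$. So w.h.p. $G\succeq I/2$ for all dynamic matrices. Inserting $GG^{-1}$ gives
$$\mathbf M_{sa}=\frac1\ell\sum_i\mathbf M_{sj_i}\gamma_{ia},\qquad \gamma_{ia}=v_{j_i}^\top G^{-1}v_a,\qquad|\gamma_{ia}|\le2L.$$
For a zero matrix take $\gamma=0$.

For a cell $x'$ of state $s'$, set $w(i,0,x')=2\gamma^{s'}_{ia}\hat V_{h+1}(x')$ and $w(i,1,x')=2\gamma^r_{ia}/H$. Substitution gives (1), and $|w|\le4L\le C$. ∎

**Lemma 3 (Sketches).** W.h.p. a sketch takes $\tilde O(m)$ sweeps and $\tilde O(bS)$ bits. For fixed nonempty $B,B'$ of size at most $k$,
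$$\Pr\big(|\hat K(B,B')-\langle f_B,f_{B'}\rangle|>\xi\big)\le2e^{-\xi^2\Lambda/(10C^2)}.$$

*Proof.* W.h.p. each cell needs $O(m+\iota)$ trials. The number of marked words has mean $b|\mathcal Z|/m\ge\iota$, so w.h.p. it is at most twice that. Given the marks, each cell then stores a Poisson number of words with mean at most $4Cb$. This proves the resource bounds.

Let $\lambda_B=m|B|/|\mathcal Z|$, which is at most $\xi/(2C^3)$. The number of emissions of $z$ in the first batches from $B$ is Poisson with mean $\lambda_Bf_B(z)$. These numbers are independent across words, and independent of the second batches and the marks.

Hence $\Lambda\hat K$ is a sum of independent Bernoulli variables with means
$$\frac bm\big(1-e^{-\lambda_Bf_B(z)}\big)\big(1-e^{-\lambda_{B'}f_{B'}(z)}\big).$$
Since $t(1-t/2)\le1-e^{-t}\le t$, the expectation of $\hat K$ lies between $(1-\xi/(2C^2))\langle f_B,f_{B'}\rangle$ and $\langle f_B,f_{B'}\rangle$. Its bias is therefore at most $\xi/2$. The sum has variance at most $C^2\Lambda$, and Bernstein's inequality with deviation $\xi\Lambda/2$ finishes the proof. ∎

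**Lemma 4 (Tests).** W.h.p. all actions can be tested at rate $\rho$ using $\tilde O(S+\rho SA)$ episodes and $\tilde O(S)$ bits, with $|\tilde g_a-g_a|\le\alpha$ at every selected cell.

*Proof.* Process $\lfloor1/\rho\rfloor$ actions at a time, and discard their estimates after use. W.h.p. each cell is selected $O(\iota)$ times in a group. A group therefore needs $\tilde O(1)$ sweeps and $\tilde O(S)$ bits. There are at most $1+2\rho A$ groups. Accuracy follows from Hoeffding's inequality. ∎

**Lemma 5 (Few corrections).** Let $\|w\|\le C$, $w_0=0$ and $w_t=w_{t-1}+\eta\sigma_tf_{B_t}$, with $\sigma_t=\pm1$. If every step satisfies $\sigma_t\langle f_{B_t},w-w_{t-1}\rangle\ge\alpha$, there are at most $T$ steps.

*Proof.* The quantity $\|w-w_t\|^2$ starts at no more than $C^2$. Each step lowers it by at least $2\eta\alpha-\eta^2C^2=\alpha^2/C^2$. ∎

**Lemma 6 (Simulation Lemma).** Suppose that for each $h$ and $a$, $|\hat g_a-g_a|\le5\alpha$ outside at most $12k$ cells. Then $\hat\pi$ is $\epsilon$-optimal.

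*Proof.* Clipping does not increase the errors. Write $g_{h,a}$ for the target at step $h$. For every policy $\pi$, telescoping gives
$$\mathbb E\hat V_1(x_1)-V^\pi=\sum_{h=1}^H\mathbb E^\pi\big[\hat V_h(x_h)-g_{h,a_h}(x_h)\big].$$
At each step at most $12kA$ cells are exceptional for some action. By Lemma 1, any policy visits them with probability at most $12kAC/n\le\alpha$. There the bracket has absolute value at most one.

Elsewhere the bracket is at least $-5\alpha$ for every action, and at most $5\alpha$ for the greedy action. Applying the identity to $\pi^*$ and $\hat\pi$ gives $V^*-V^{\hat\pi}\le12H\alpha=\epsilon$. ∎

### A.2 Proof of Theorem 1

Fix $h$ and $a$, and take $w$ from Lemma 2. The current list represents $w'=\eta\sum\sigma f_B$. Assume inductively that all its steps satisfy the condition of Lemma 5, so that its length is at most $T$.

The sketch is fresh. By Lemma 3, each required value $\hat K(\{x\},B)$ is $\xi$-accurate except with probability $2e^{-\iota}$. Hence w.h.p.
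$$|\hat g_a(x)-\langle f_x,w'\rangle|\le\eta T\xi=\alpha/3\quad\text{for all }x.$$
An appended pair then satisfies $\sigma\langle f_B,w-w'\rangle>3\alpha-\alpha-\alpha/3>\alpha$. This completes the induction. Every action therefore freezes, and its list is final before the last sketch is drawn.

Suppose that in some round more than $12k$ cells have $|\langle f_x,w-w'\rangle|>4.5\alpha$. W.h.p. at least $6k\rho\ge2k'$ of them are selected. Each has $|\tilde g_a-\hat g_a|>3\alpha$, and $k'$ of them share a sign. The action does not freeze in that round.

Consequently the final predictions have error at most $4.5\alpha+\alpha/3\le5\alpha$ outside $12k$ cells. Lemma 6 proves correctness.

Here $m=\tilde O(A/\sqrt b)$, since $b\le A^{2/3}$, and $\rho=\tilde O(b^{-1/2}+A/S)$. Lemmas 1, 3 and 4 give the episode count and the memory for sketches and tests. The lists hold at most $ATk'\le Tn$ cells. All operations take polynomial time. ∎

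### A.3 Proof of Theorem 2

**The search succeeds.** For sets of size $k$, the failure probability in Lemma 3 is at most $2e^{-k\iota}$. There are at most $n^{2k}$ pairs of such sets, so w.h.p. all estimates are $\xi$-accurate.

To exhibit feasible features, draw $d$ independent uniform words and restrict each $f_x$ to them. By Hoeffding's inequality and a union bound, some draw preserves every $\langle f_x,f_{x'}\rangle$ within $\xi/2$. Rounding down to $\Psi$ adds at most $\xi/2$. By bilinearity, these features satisfy line 2.

Whichever solution the search returns, it satisfies
$$|\langle\psi_B,\psi_{B'}\rangle-\langle f_B,f_{B'}\rangle|\le3\xi\qquad\text{whenever }|B|=|B'|=k. \tag{2}$$

**Lemma 7 (One representation for all backups).** Assume (2). For every $w$ with $\|w\|\le C$, there is $\vartheta^*\in\Theta$ with $|\langle\psi_x,\vartheta^*\rangle-\langle f_x,w\rangle|\le3\alpha$ outside at most $4k$ cells.

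*Proof.* Run the process of Lemma 5 as long as there are a sign $\sigma_t$ and a set $B_t$ of $k$ cells on which $\sigma_t\langle f_x,w-w_{t-1}\rangle>\alpha$. It stops within $T$ steps, at some $w'$. Then $|\langle f_x,w-w'\rangle|\le\alpha$ outside $2k$ cells.

Put $\vartheta=\eta\sum_t\sigma_t\psi_{B_t}$ and $e(x)=\langle\psi_x,\vartheta\rangle-\langle f_x,w'\rangle$. By (2), the average of $e$ over *every* set of size $k$ has absolute value at most $3\xi\eta T=\alpha$. So fewer than $k$ cells have $e>\alpha$, and fewer than $k$ have $e<-\alpha$.

The coordinates of $\vartheta$ are bounded by $\eta TC=C^3/\alpha$. Rounding them toward zero into $\Theta$ changes each prediction by at most $\alpha$. ∎

**The fit succeeds.** Fix $h$ and $a$, and condition on everything before their test. Call a selected cell a *violation* of $\vartheta$ if it is counted in line 3(a).

By Lemmas 2, 4 and 7, the violations of $\vartheta^*$ lie in a fixed set of at most $4k$ cells. There are fewer than $6k\rho$ of them, except with probability $e^{-k\rho/3}$.

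Now let $\vartheta$ have error above $5\alpha$ on more than $12k$ cells. Each of these is a violation if selected. There are more than $6k\rho$ violations, except with probability $e^{-3k\rho/2}$. Since $k\rho=10(\ln|\Theta|+\iota)$, a union bound shows that w.h.p. no such $\vartheta$ is chosen. Lemma 6 proves correctness.

**Resources.** We have $m=\tilde O(A/b)$, since $b\le\sqrt A$. Also $\ln|\Theta|=\tilde O(1)$, so $\rho=\tilde O(A/S)$. Lemmas 1, 3 and 4 give $\tilde O(SA/b+A^2)$ episodes. The sketch takes $\tilde O(bS)$ bits. Enumerating features, sets and elements of $\Theta$ one at a time takes $\tilde O(S)$ bits, as does storing the $\vartheta_a$, the values and the policy. ∎

## Appendix B: Proof Details of Theorem 3

### B.1 The Instances

In this appendix $n=S/2$. States are pairs $(u,\sigma)\in[n]\times\{\pm1\}$. Starts are uniform, and the reward is $\mathbb I(\sigma=+1)$.

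Draw labels $c(u)\in\mathcal A$ and patterns $y_a\in\{\pm1\}^n$, all independent and uniform. Action $a$ at $(u,\sigma)$ draws a uniform $u'$ and leads to
$$\big(u',\ y_{c(u)}(u')\,y_a(u')\big).$$

Call $c$ *balanced* if each label is used between $0.9n/A$ and $2n/A$ times. Call $y$ *typical* if both of the following hold:

- at each coordinate, each sign occurs for at least $0.4A$ actions;
- $\langle y_a,y_{a'}\rangle\le0.1$ for all $a\ne a'$.

By Chernoff's bound and the range of $A$, both properties hold with probability $1-o(1)$.

When they hold, each transition dynamic matrix consists of two constant blocks on disjoint rows and columns. Each block has at least $0.36S$ rows and $0.4A$ columns. The singular vectors are the normalized indicators of these sets. So the rank is two, Assumption 1 holds with $L=3$, and the condition number is at most
$$\sqrt{\frac{0.64\cdot0.6}{0.36\cdot0.4}}<2.$$
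The reward matrix has rank one and also satisfies Assumption 1.

Let $P$ describe the agent's run with $c$ conditioned to be balanced and $y$ uniform. Let $Q$ be the same, except that an action $a\ne c(u)$ produces a fresh uniform sign.

Given the output policy, let $\bar\pi(\cdot|u)$ be the average of $\pi_h(\cdot|u,\sigma)$ over $h<H$ and both signs. Draw guesses $\hat c(u)\sim\bar\pi(\cdot|u)$ independently. Let $E$ be the event that at least $n/8$ guesses are correct.

### B.2 Success Distinguishes the Environments

**Lemma 8.** $P(E)\ge1/2$. If $N+n\le nA/512$, then $Q(E)\le2e^{-n/512}$.

*Proof.* Let $y$ be typical. The correct action gives a positive sign with probability one, and any other action does so with probability at most $0.55$.

Put $\zeta=\frac1n\sum_u\bar\pi(c(u)|u)$. Each state has probability at most $1/n$ at each step. So the probability of playing the correct action, averaged over $h<H$, is at most $2\zeta$. If $\zeta<1/4$, then
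$$V^*-V^\pi\ge\frac{H-1}H\cdot0.45(1-2\zeta)>0.1.$$
A successful agent therefore has $\zeta\ge1/4$. Hoeffding's inequality for the guesses gives $P(E)\ge2/3-o(1)$.

For $Q$, first remove the conditioning on $c$. The run can be simulated from the answers to questions of the form "is $c(u)=a$?". Count the final guesses as $n$ further questions.

Given past answers, the undiscovered labels are independent and uniform among their untried actions. We may therefore generate the answers from independent uniform variables $G_u\in[A]$, answering yes to the $G_u$-th distinct question about $u$.

On $E$, at least $n/8$ of the $G_u$ have total at most $N+n\le nA/512$. At least $n/16$ of them are then at most $A/32$. By Hoeffding's inequality, this has probability at most $e^{-n/512}$. Conditioning on balance at most doubles it. ∎

### B.3 Small Memory Cannot Distinguish Them

For a random sign vector $Y$, let $\Delta(Y)$ be the KL divergence of its law from the uniform law. Subadditivity of entropy gives $\sum_i\Delta(Y_i)\le\Delta(Y)$ for any division of $Y$ into blocks. Write $\odot$ for the coordinatewise product.

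**Lemma 9 (Actions cannot concentrate information).** Let $c$ be balanced. For any law of $y$ and any map $a:[n]\to\mathcal A$,
$$\sum_{u:\,a(u)\ne c(u)}\Delta(y_{c(u)}\odot y_{a(u)})\le\frac{4n}A\,\Delta(y).$$

*Proof.* The edges $c(u)\to a(u)$ in the sum form a loopless multigraph on $\mathcal A$ with out-degree at most $2n/A$. Split it into at most $2n/A$ graphs of out-degree at most one.

In each of these graphs every component has at most one cycle, where two parallel edges count as a cycle. Removing one edge per cycle leaves a forest, and the removed edges form a matching. The original graph thus splits into at most $4n/A$ forests.

For a forest, the map from $y$ to its edge products sends the uniform law to the uniform law. By subadditivity and data processing, its edges contribute at most $\Delta(y)$. ∎

**Lemma 10 (Divergence of the memory).** Fix a balanced $c$ and the agent's seed. The laws of the final memory satisfy
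$$\mathrm{KL}(P\|Q)\le\frac{8N\min\{bS,N\}}{nA}+\frac{2N}n.$$

*Proof.* We may pad the run to exactly $N$ actions. Let $s_t=(u_t,\sigma_t)$ be the $t$-th observed state, let $W_t$ be the memory just before it is seen, and put $U_t=(W_t,s_t)$.

The action and $W_{t+1}$ are the same functions of $U_t$ under both laws. The chain rule and data processing give
$$\mathrm{KL}(P_{U_{t+1}}\|Q_{U_{t+1}})\le\mathrm{KL}(P_{U_t}\|Q_{U_t})+\mathbb E_P\,\mathrm{KL}(P_{s_{t+1}|U_t}\|Q_{s_{t+1}|U_t}). \tag{3}$$
The conditional divergence is zero at a reset, and also when $a_t=c(u_t)$. Otherwise, for a given value of $U_t$, it equals
$$\frac1n\sum_{u'}\Delta\big(y_{c(u_t)}(u')y_{a_t}(u')\mid U_t\big)\le\frac1n\Delta\big(y_{c(u_t)}\odot y_{a_t}\mid U_t\big).$$

Condition on $W_t=\omega$. Let $a(u,\tau)$ be the action that the agent would take at state $(u,\tau)$, and put $Y_{u,\tau}=y_{c(u)}\odot y_{a(u,\tau)}$.

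The room $u_t$ is uniform and independent of $(y,W_t)$. Revealing the single bit $\sigma_t$ raises the expected value of $\Delta$ by at most $\ln2<1$. Since $\Delta\ge0$, it follows that
$$P(\sigma_t=\tau\mid\omega,u)\,\Delta(Y_{u,\tau}\mid\omega,u,\sigma_t=\tau)\le\Delta(Y_{u,\tau}\mid\omega)+1.$$
Apply Lemma 9 once for each sign $\tau$. Given $\omega$, the last term of (3) is at most
$$\frac1{n^2}\sum_{u,\tau:\,a(u,\tau)\ne c(u)}\big(\Delta(Y_{u,\tau}\mid\omega)+1\big)\le\frac{8\Delta(y\mid\omega)}{nA}+\frac2n.$$

The average of $\Delta(y\mid\omega)$ is the mutual information $I(y;W_t)$. This is at most $bS$, by the memory bound. It is also at most $N$: the memory is determined by the rooms and initial signs, which are jointly independent of $y$, and by at most $N$ further signs. Summing (3) over the run and applying data processing proves the lemma. ∎

### B.4 Proof of Theorem 3

If $N+n>nA/512$, then $N\ge nA/1024$ for large $S$, and we are done.

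Otherwise, average Lemma 10 over $c$ and the seed, which have the same law under $P$ and $Q$. Data processing for the event $E$, followed by Lemma 8, gives
$$\frac{8N\min\{bS,N\}}{nA}+\frac{2N}n\ \ge\ P(E)\ln\frac1{Q(E)}-\ln2\ \ge\ \frac n{1024}-2.$$
Here $2N/n\le A=o(n)$. For large $S$ we conclude that
$$N\min\{bS,N\}\ge2^{-14}n^2A=2^{-16}S^2A.$$
Therefore $N\ge2^{-16}SA/b$ and $N\ge2^{-8}S\sqrt A$. The theorem holds with $c_0=2^{-16}$. ∎
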